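# Competing with Arbitrary Policies in an Unknown Markov Decision Process via Sample-Path Splicing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a learner that acts for $T$ steps, without resets, in a Markov decision process with $S$ states, $A$ actions, an unknown transition kernel and adversarial losses. It must compete with the best of $N$ given policies. These may depend on their entire history and need not mix. We develop a strategy, called Sample-Path Splicing (SPS), that stores a hypothetical run of one policy, steers the real system until it meets that run, and then continues the run with real transitions. We show that the minimax regret is
$$\sqrt{HT\,(\log N+S^2A)}$$
up to a factor of $\log T$. Here $H$ is a meeting time, which is finite in every communicating process. The lower bound of order $S\sqrt{HAT}$ holds even for two policies, so the $\sqrt{SA}$ scaling familiar from Markov comparators is unattainable. We also prove that, with black-box access to two policies, nearly linear regret is unavoidable unless they are evaluated $2^{\Omega(S^2A)}$ times.

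## I. Introduction

In prediction with expert advice, a learner can achieve regret $O(\sqrt{T\log N})$ against any $N$ experts, however they form their advice. This guarantee relies on the learner's decisions having no effect on later rounds. In a Markov decision process (MDP), they do have such an effect. An expert that has been ignored for a while would by now be in a different state, with a different memory.

In this paper we ask what remains of the experts guarantee in an unknown MDP that cannot be restarted. The losses are chosen in advance by an adversary, and each loss table is revealed after the learner acts. The experts are arbitrary policies. Examples are schedules, finite-state controllers, recurrent networks, and adaptive controllers that first identify the system and then act on their estimate.

### A. Performance Measure

We compare the learner with the expected loss that the best policy would have incurred *had it been in control from the first step*. This is the standard benchmark for online MDPs [3], applied to an unrestricted class.

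The benchmark is demanding when the kernel is unknown. A policy may base all its later behavior on fine statistics of transitions that the learner has hardly sampled. The learner then cannot reconstruct what the policy would be doing, even approximately.

### B. Existing Approaches

One approach assumes uniform mixing, so that every policy forgets its past. This gives $\sqrt T$ regret against stationary policies when the kernel is known [3], [4], or is revealed along the way [5].

A second approach drops mixing and moves the system to the state distribution of the policy to be followed. Chandrasekaran and Tewari [6] obtain $\widetilde O(D^2\sqrt{ST})$ regret against stationary policies in this way. They assume a known kernel, diameter $D$, and a state in which the learner can wait. Dai, Luo and Chen [7] extend the method to bandit feedback, and note that this whole line of work assumes a known kernel.

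Neither approach covers our problem. A history-dependent policy need not forget anything, and its state distribution cannot be computed from an estimated kernel. To our knowledge, no sublinear regret bound was known for general policy classes in this setting.

Our starting point is an idea of Gafni and Cohen [1] for restless bandits. Their exploration epochs have two sub-blocks. The first waits until the arm hits the last state of a stored sample path, and the second extends that path. The fragments then have the law of one uninterrupted run, and the hitting time is paid only rarely. They splice paths in order to estimate a mean. We splice paths in order to take over a policy in the middle of a run that never took place.

### C. Main Results

1. *Algorithm development.* SPS maintains a model, a policy and a stored path. After each epoch, a selection rule keeps this triple or replaces it, so that it has the same conditional law as a true run of the best policy. An information argument shows that replacements are rare.

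2. *Minimax regret.* We prove an upper bound of $O(\sqrt{HT(\log N+S^2A\log^2T)})$, with no additive burn-in term. We prove a lower bound that matches it in $H$, $T$, $N$, $S$ and $A$, up to one factor of $\log T$. Under the assumptions of [6] on the dynamics, and for $\log S\lesssim D\le S$, the minimax regret is $\widetilde\Theta(D\sqrt{T(\log N+S^2A)})$.

3. *Computational limit.* The upper bound is information-theoretic. We show that no learner making polynomially many calls to the policies can attain it.

### D. Related Work

Experts in reactive environments were studied by de Farias and Megiddo [8]. Policy advice with fixed rewards and stationary policies was studied in [9]. Feige, Koren and Tennenholtz [10] showed that stateful policies can force nearly linear regret when their states are driven by rewards that the learner does not see.

For fixed rewards, Jaksch, Ortner and Auer [11] proved an upper bound of $\widetilde O(DS\sqrt{AT})$ and a lower bound of $\Omega(\sqrt{DSAT})$. For episodic adversarial MDPs with Markov comparators, the $S\sqrt A$ scaling of [12], [13] was recently improved to the optimal $\sqrt{SA}$ [14], [15]. Our lower bound rules out such an improvement for general comparators.

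Several of our tools come from earlier work. Joining regenerative cycles goes back to Tekin and Liu [2], and repeated attempts to catch a moving target appear in [6]. Lazy resampling is the standard way to reduce switching [16], [17]. Information-theoretic regret analysis is due to Russo and Van Roy [18], and was combined with minimax duality in [19]. We also use doubling visit counts [11] and the fact that a posterior sample inherits confidence bounds [20].

## II. System Model and Problem Formulation

There are $S$ states, $A$ actions and a known initial state $s_1$. We write $y=(s,a)$ for a state-action pair and $P_y$ for the law of the next state. An *instance* consists of the kernel $P$ and loss tables $\ell_1,\dots,\ell_T$ with entries $\ell_t(y)\in[0,1]$. It is fixed before play. At time $t$ the learner chooses $a_t$, suffers $\ell_t(s_t,a_t)$, and observes the table $\ell_t$ and the state $s_{t+1}\sim P_{(s_t,a_t)}$.

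A *policy* is any map from paths $(s_1,a_1,\dots,s_t)$ to distributions over actions. Let $\Lambda(\pi)$ be the expected total loss of $\pi$ when it is run from time 1 under $P$. Given a class $\Pi$ of at most $N$ policies, the regret is
$$r(T)=\mathbb E\sum_{t=1}^T\ell_t(s_t,a_t)-\min_{\pi\in\Pi}\Lambda(\pi).$$

Since losses vary with time, the learner must be able to reach a state at a prescribed moment. Let $\mathcal R_t(P)$ be the set of states that some policy occupies at time $t$ with positive probability.

**Definition 1.** The *meeting time* $H(P)$ is the smallest product $KJ$ of positive integers with the following property. For every $t$, every $s\in\mathcal R_t(P)$ and every $s'\in\mathcal R_{t+K}(P)$, some $K$-step plan started at $s$ ends at $s'$ with probability at least $1/J$.

Every communicating MDP, periodic or not, has a finite meeting time. Indeed, each $\mathcal R_t(P)$ lies in one cyclic class of the transition graph. For large $K$, paths of length exactly $K$ join each state to every state of the class $K$ positions ahead.

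A *waiting state* is a state with an action that keeps the system there with probability one. If there is a waiting state and the diameter is $D$, then
$$H(P)\le 8\lceil 2D\rceil^2. \tag{1}$$
The argument follows [6]. Put $d=\lceil2D\rceil$. By Markov's inequality, we can be at the waiting state after $d$ steps with probability at least $1/2$. By the same inequality, there is a $j\le d$ such that the target is reached from there in exactly $j$ steps with probability at least $1/(2d)$. Waiting $d-j$ steps before leaving gives $K=2d$ and $J=4d$.

The learner knows $\Pi$, $T$ and an integer $H\ge H(P)$. Throughout, $c$ and $C$ denote positive absolute constants, and logarithms are natural.

## III. The Sample-Path Splicing (SPS) Algorithm

We define SPS for a known prior over instances. The minimax theorem then removes the prior. As justified in Step 1 of the Appendix, we assume that $H$ divides $T$, that the losses lie on a finite grid, and that $P$ lies in a finite set $\mathcal P_0$ of kernels with meeting time at most $H$.

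### A. The reference path and the stored path

Time is divided into $T/H$ epochs of length $H$. Epoch $k$ starts at time $t_k=(k-1)H+1$.

Let $\pi^*$ be the best policy for the random instance, with ties broken in a fixed order, and put $\Theta=(P,\pi^*)$. The *reference path* is a run of $\pi^*$ under $P$, independent of the learner given the instance. It is never observed. Let $V_k^*$ consist of $\Theta$ and the reference path up to its state at time $t_k$.

At the start of epoch $k$ the learner holds an object of the same type,
$$V_k=(Q,\pi,\omega).$$
Here $Q\in\mathcal P_0$, $\pi\in\Pi$, and the *stored path* $\omega$ ends with a state at time $t_k$.

### B. The structure of an epoch

Let $K,J$ attain the meeting time of $Q$. As in [1], an epoch has two sub-blocks.

**SB1 (meeting).** This sub-block is skipped if the real state equals the last state of $\omega$. Otherwise the learner repeats the following round, at most $J$ times:

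1. Extend $\omega$ by $K$ steps, simulating $\pi$ under $Q$.
2. In the real system, execute a $K$-step plan that maximizes, under $Q$, the probability of ending at the new last state of $\omega$.
3. If the two states now agree, go to SB2.

If all rounds fail, the learner plays a fixed action for the rest of the epoch and completes $\omega$ by simulation. Real moves made in SB1 are never appended to $\omega$.

**SB2 (continuing).** Until the epoch ends, the learner draws an action from $\pi(\cdot\mid\omega)$ and plays it. It appends this action and the real next state to $\omega$.

Let $U_k$ denote the triple $(Q,\pi,\omega)$ at the end of the epoch.

### C. The record

Let $L_k$ be the loss tables of epoch $k$. The *report* $M_k$ lists two kinds of items, collected from all real transitions:

- each transition $(s,a,s')$ that was observed for the first time in epoch $k$;
- for each $(y,j)$ such that the $2^j$-th visit to $y$ occurred in epoch $k$, the empirical law $\widehat P_{y,j}$ of the first $2^j$ successors of $y$.

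The *record* is $G_k=(L_1,M_1,\dots,L_{k-1},M_{k-1})$.

The record deliberately omits the real trajectory. That trajectory exposes the latest part of the stored path, which could then no longer resemble the unobserved reference path. The reports are enough to locate $P$, and they have small entropy.

### D. The selection rule

At the end of epoch $k$, let $\alpha$ and $\alpha^*$ be the conditional laws of $U_k$ and $V^*_{k+1}$ given $G_{k+1}$. Both are determined by the prior and by the part of the strategy already defined.

With probability $\min\{1,\alpha^*(U_k)/\alpha(U_k)\}$, the learner sets $V_{k+1}=U_k$. Otherwise it draws $V_{k+1}$ from the law proportional to $(\alpha^*-\alpha)^+$. This is the maximal coupling of $\alpha$ and $\alpha^*$.

### E. High-level pseudocode and implementation

1. Draw $V_1$ from the law of $V_1^*$.
2. In epoch $k$, execute SB1 if needed, and then SB2.
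3. Add $(L_k,M_k)$ to the record, apply the selection rule, and return to Step 2.

By construction, for every $k$,
$$(G_k,V_k)\ \text{and}\ (G_k,V_k^*)\ \text{have the same law.} \tag{2}$$

All variables take finitely many values, so the strategy is computable. The prior-free learner is the solution of a finite zero-sum game. We make no claim of efficiency.

## IV. Regret Analysis

All proofs are in the Appendix.

### A. Upper Bound

**Theorem 1.** *For every $T\ge2$, every $H$ and every class $\Pi$ of at most $N$ policies, there is a learner such that, on every instance with $H(P)\le H$,*
$$r(T)\le C\sqrt{HT\,(\log N+S^2A\log^2T)}.$$
*If $P$ is known, the term $S^2A\log^2T$ can be dropped.*

The experts may also be learning algorithms.

**Corollary 1.** *Suppose that the loss tables come from a known finite set, of any size, and that the policies may also depend on all past loss tables. Then Theorem 1 holds with $SH$ in place of $H$ in the bound.*

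### B. Lower Bounds

The MDPs in the next two theorems are communicating, have a waiting state, and have at most $S$ states.

**Theorem 2.** *Let $S\ge C$, $A\ge5$, $N\ge2$, $H\ge C\log S$ and $T\ge CH(\log N+S^2A)$. There is a class of at most $N$ policies for which every learner has*
$$r(T)\ge c\sqrt{HT\,(\log N+S^2A)}$$
*on some instance with $H(P)\le H$.*

*Likewise, let $C\log S\le D\le S$ and $T\ge CD^2(\log N+S^2A)$. Then the lower bound $cD\sqrt{T(\log N+S^2A)}$ holds over instances of diameter at most $D$.*

Up to a constant, the condition on $T$ says only that the stated rate is below $T$.

**Theorem 3.** *Let $S\ge C$, $A\ge 5$ and $T\ge CS^2A\log(SA)$. Suppose that a learner accesses the policies only by evaluating them on paths of its choice, at most $2^{cS^2A}$ times. Then there are two policies and an instance with $H(P)\le C\log S$ on which*
$$r(T)\ge cT/\log^2(SA).$$

Take $T$ to be a large polynomial in $S$. Theorem 3 then shows that no black-box learner with polynomial running time has regret $\mathrm{poly}(S,A,H,N)\,T^{1-\epsilon}$, for any fixed $\epsilon>0$.

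### C. Theoretical Comparison with Existing Bounds

*Diameter.* With a waiting state, (1) and Theorem 1 give regret $\widetilde O(D\sqrt{T(\log N+S^2A)})$. Theorem 2 shows that the linear dependence on $D$ is necessary for general classes when $C\log S\le D\le S$.

*Stationary policies.* For stationary deterministic policies, $\log N=S\log A$. Our bound becomes $\widetilde O(DS\sqrt{AT})$, which is the bound of [11], now under adversarial losses. With a known kernel it becomes $O(D\sqrt{ST\log A})$, compared with $\widetilde O(D^2\sqrt{ST})$ in [6]. We do not claim optimality for this particular class.

*The cost of not knowing the kernel.* Up to logarithms, ignorance of $P$ costs as much as multiplying the number of experts by $2^{S^2A}$. The proof of Theorem 2 shows why. A policy can read one bit from each entry of the kernel and act on those bits later.

## V. Conclusion

We determined, up to one logarithmic factor, the minimax regret against arbitrary policies in an unknown MDP without resets. The upper bound adapts the path splicing of [1], using a stored path that imitates an unobserved run of the best policy. We also showed that a black-box learner needs exponentially many policy evaluations. The results concern expected regret, oblivious losses and full-information feedback. We leave open the corresponding rate under bandit feedback and adaptation to an unknown $H$.

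## VI. Appendix

We write $\mathrm{TV}(X;X')$ for the total variation distance between the laws of $X$ and $X'$. We write $I$ for mutual information and $\mathrm{Ent}$ for entropy. Let
$$\mathrm{hel}(p,q)=1-\sum_x\sqrt{p(x)q(x)}=\tfrac12\|\sqrt p-\sqrt q\|_2^2 .$$
We use the standard bounds $\mathrm{TV}\le\sqrt{2\,\mathrm{hel}}$ and $\mathrm{hel}\le\mathrm{KL}$.

### A. Two Lemmas

**Lemma 1.** *For finite random variables $G,Z,X,X'$,*
$$\mathrm{TV}\big((G,Z,X);(G,Z,X')\big)\le \mathrm{TV}\big((G,X);(G,X')\big)+\sqrt{\tfrac12I(X;Z\mid G)}+\sqrt{\tfrac12I(X';Z\mid G)}.$$

*Proof.* By Pinsker's inequality, the law of $(G,Z,X)$ is within $\sqrt{I(X;Z\mid G)/2}$ of the law $\Pr(G=g,X=x)\Pr(Z=z\mid G=g)$. The same holds for $X'$. The distance between these two product laws is $\mathrm{TV}((G,X);(G,X'))$. $\square$

The next lemma is a truncated form of Hellinger subadditivity (compare [21]).

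**Lemma 2.** *Let $\mathbf P$ and $\mathbf Q$ be laws of a finite sequence $X_1,X_2,\dots$ of finite random variables. Let $p_i$ and $q_i$ be the respective conditional laws of $X_i$ given its predecessors. Put $d_i=\mathrm{hel}(p_i,q_i)$ and $v=\mathbb E_{\mathbf P}\min\{1,\sum_id_i\}$. Then $\mathrm{TV}(\mathbf P;\mathbf Q)\le6\sqrt v$.*

*Proof.* Let $\tau$ be the first $i$ with $d_1+\dots+d_i>1/8$, or $\infty$ if there is none. The event $\{\tau\le i\}$ is determined before $X_i$ is drawn. Let $\mathbf Q'$ use $q_i$ for $i<\tau$ and $p_i$ afterwards. The laws $\mathbf Q$ and $\mathbf Q'$ agree on sequences with $\tau=\infty$. Hence
$$\mathrm{TV}(\mathbf P;\mathbf Q)\le\mathbf P(\tau<\infty)+\mathrm{TV}(\mathbf P;\mathbf Q').$$
The first term is at most $\min\{1,8v\}\le\sqrt{8v}$.

For the second term, take all expectations under $\mathbf P$ and define
$$Z=\prod_{i<\tau}\sqrt{\frac{q_i(X_i)}{p_i(X_i)}},\qquad Y=\sum_{i<\tau}d_i,\qquad W=\frac{Z}{\prod_{i<\tau}(1-d_i)}.$$
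Then $\mathbb EW=1$, $Y\le1/8$, $\mathbb EY\le v$ and $Z\ge W(1-Y)\ge 7W/8$.

Let $\eta=\mathrm{hel}(\mathbf P,\mathbf Q')=1-\mathbb EZ$. Using $Z\le2+(Z-1)^2$ and $\mathbb E(Z-1)^2\le2\eta$, we get
$$\eta=\mathbb E[W-Z]\le\mathbb E[WY]\le\tfrac87\,\mathbb E[ZY]\le\tfrac{16}7v+\tfrac27\eta .$$
Thus $\eta\le16v/5$ and $\mathrm{TV}(\mathbf P;\mathbf Q')\le\sqrt{32v/5}$. Finally, $\sqrt8+\sqrt{32/5}<6$. $\square$

### B. Proof of Theorem 1

We first reduce to a prior. We then bound the regret by the replacement probabilities and the model error, and bound each of these in turn.

**Step 1: Reduction to a prior.**

We may assume $H,S,A\le T$, since otherwise the bound is trivial. Padding with zero losses makes $T$ a multiple of $H$ and at most doubles it. Rounding the losses down to multiples of $1/T$ changes the regret by at most 1.

Partition the kernels with $H(P)\le H$ by a grid of side $1/(ST^2)$. Let $\mathcal P_0$ contain one kernel from each nonempty cell. Then
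$$\log|\mathcal P_0|\le S^2A\log(ST^2+1). \tag{3}$$
Two kernels in one cell have rows within total variation $1/(2T^2)$. They therefore give any learner or policy expected total losses within $1/2$. So restricting to $\mathcal P_0$ changes the regret by at most 1.

There are now finitely many instances and finitely many deterministic learners. By von Neumann's minimax theorem, it suffices to prove the bound for the prior-averaged regret of SPS, for every prior.

**Step 2: Decomposing the regret.**

Let $\mathcal F_k$ contain the instance and all of the learner's variables at the start of epoch $k$, including $V_k=(Q,\pi,\omega)$. Given $\mathcal F_k$, let $\mathbf P_k$ be the law of all real and simulated moves of the epoch. Let $\mathbf Q_k$ be their law if the real transitions were drawn from $Q$ instead of $P$. Define
$$\varepsilon_k=\mathbb E\,\mathrm{TV}(\mathbf P_k;\mathbf Q_k),\qquad \delta_k=\mathrm{TV}\big((G_{k+1},U_k);(G_{k+1},V^*_{k+1})\big).$$
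The selection rule gives $\Pr(V_{k+1}\ne U_k)=\delta_k$. Let $u_k$ be the probability that epoch $k$ needs SB1. Note that $u_1=0$.

By (2), the stored path almost surely has positive probability under $Q$. All past real transitions are listed in $G_k$ and have positive probability under $P$. By (2), they also have positive probability under $Q$. Hence both the stored and the real state lie in $\mathcal R_{t_k}(Q)$.

Under $\mathbf Q_k$, both states remain in the sets $\mathcal R_t(Q)$. Each round of SB1 then succeeds with conditional probability at least $1/J$, so all $J$ rounds fail with probability at most $1/e$. Epoch $k+1$ needs SB1 only after such a failure or after a replacement. Therefore
$$u_{k+1}\le u_k/e+\varepsilon_k+\delta_k,\qquad\text{so}\qquad\sum_ku_k\le2\sum_k(\varepsilon_k+\delta_k).$$

The loss of the stored path in epoch $k$ is a $[0,H]$-valued function of $(G_{k+1},U_k)$. The loss of the reference path is the same function of $(G_{k+1},V^*_{k+1})$. Their expectations differ by at most $H\delta_k$. When SB1 is skipped, the real loss equals the loss of the stored path. Thus
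$$\mathbb E\,r(T)\le H\sum_k(u_k+\delta_k)\le H\sum_k(2\varepsilon_k+3\delta_k). \tag{4}$$

**Step 3: Bounding the replacement probabilities.**

Put $i_k=I(\Theta;L_k\mid G_k)$ and $b_k=\mathrm{Ent}(M_k\mid M_1,\dots,M_{k-1})$. We start from (2), and then add the losses, extend the paths, and add the report.

*Adding the losses.* Given the instance, the law of $(V_k,M_1,\dots,M_{k-1})$ depends only on $\Theta$ and $L_1,\dots,L_{k-1}$. Hence $V_k$ and $L_k$ are independent given $(\Theta,G_k)$, and so $I(V_k;L_k\mid G_k)\le i_k$. The same argument applies to $V_k^*$. By (2) and Lemma 1,
$$\mathrm{TV}\big((G_k,L_k,V_k);(G_k,L_k,V_k^*)\big)\le\sqrt{2i_k}.$$

*Extending the paths.* Consider the epoch under $\mathbf Q_k$. Conditionally on all earlier moves, each appended action is drawn from $\pi$ and each appended state from $Q$. This holds in both sub-blocks, wherever the splice occurs. The extension of $\omega$ is therefore exactly a continuation of $\pi$ under $Q$.

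Given $(G_k,L_k,V_k^*)$, the same rule produces $V^*_{k+1}$ from $V_k^*$. Applying one Markov kernel to two laws cannot increase their distance. Replacing $\mathbf Q_k$ by $\mathbf P_k$ costs at most $\varepsilon_k$. Thus
$$\mathrm{TV}\big((G_k,L_k,U_k);(G_k,L_k,V_{k+1}^*)\big)\le\sqrt{2i_k}+\varepsilon_k .$$

*Adding the report.* Given $(G_k,L_k)$, the mutual information between $M_k$ and any variable is at most $b_k$. Lemma 1 gives
$$\delta_k\le\sqrt{2i_k}+\varepsilon_k+\sqrt{2b_k}. \tag{5}$$

By the chain rule,
$$\sum_ki_k\le\mathrm{Ent}(\Theta)\le\log N+\log|\mathcal P_0|. \tag{6}$$

To specify all the reports, it is enough to give an epoch index (or "never") for each of the $S^2A$ transitions, and an epoch index and a count vector for each $(y,j)$ with $2^j\le T$. Hence
$$\sum_kb_k\le\big[S^2A+SA(S+1)(1+\log_2T)\big]\log(T+1)\le CS^2A\log^2T. \tag{7}$$

**Step 4: Bounding the model error.**

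Let $\beta=S\log(T+1)+\log(SAT^3)$. Call a kernel $P'$ *consistent* with $G_k$ if
$$\mathrm{hel}(\widehat P_{y,j},P'_y)\le\beta/2^j$$
for every estimate listed in $G_k$.

Given the instance, the successors of $y$ can be read from an i.i.d. list drawn in advance. By the method of types [22, Thm. 11.2.1], the empirical law $\widehat p$ of $n$ samples from $p$ satisfies $\Pr(\mathrm{KL}(\widehat p\|p)>x)\le(n+1)^Se^{-nx}$. A union bound shows that $P$ is consistent with probability at least $1-T^{-2}$. By (2), so is $Q$.

Let $n_k(y)$ and $\nu_k(y)$ count the real visits to $y$ before and during epoch $k$. Suppose that both kernels are consistent. If $n_k(y)\ge1$, use the largest $2^j\le n_k(y)$ and the triangle inequality for $\sqrt{\mathrm{hel}}$. If $n_k(y)=0$, use $\mathrm{hel}\le1$. In both cases,
$$\mathrm{hel}(P_y,Q_y)\le\frac{8\beta}{\max\{1,n_k(y)\}}.$$

The laws $\mathbf P_k$ and $\mathbf Q_k$ differ only in the real transitions. By Lemma 2 and Jensen's inequality,
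$$\frac{\varepsilon_k^2}{36}\le\mathbb E\min\Big\{1,\sum_y\nu_k(y)\,\mathrm{hel}(P_y,Q_y)\Big\}\le\frac2{T^2}+8\beta\,\mathbb E\sum_y\min\Big\{1,\frac{\nu_k(y)}{\max\{1,n_k(y)\}}\Big\}.$$
Each nonzero term of the last sum is at most $2\nu_k(y)/n_{k+1}(y)$. Comparing with the harmonic series, these terms add up over $k$ to at most $2(1+\log T)$. Therefore
$$\sum_k\varepsilon_k^2\le CS^2A\log^2T. \tag{8}$$

**Step 5: Combining the bounds.**

Substitute (5) into (4) and apply Cauchy–Schwarz over the $T/H$ epochs:
$$\mathbb E\,r(T)\le\sqrt{HT}\left(5\sqrt{\textstyle\sum_k\varepsilon_k^2}+3\sqrt{2\textstyle\sum_ki_k}+3\sqrt{2\textstyle\sum_kb_k}\right).$$
The theorem follows from (3) and (6)–(8).

If $P$ is known, take $\mathcal P_0=\{P\}$ and leave the reports empty. Then $\varepsilon_k=b_k=0$ and $\sum_ki_k\le\log N$. The case $N=1$ is trivial. $\square$

**Proof of Corollary 1.** The losses need no rounding. Use epochs of length $SH$ and allow $SJ$ rounds in SB1. In a round starting at time $t$, aim at a uniformly random state of $\mathcal R_{t+K}(Q)$. Meanwhile, simulate the stored path one step at a time as the losses arrive.

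Under $\mathbf Q_k$, and given the earlier rounds, the simulated endpoint is independent of the target and of the real moves. Each round therefore succeeds with probability at least $1/(SJ)$. In Step 3, the common extension kernel now also depends on the losses, which are contained in $(G_k,L_k)$. The rest of the proof is unchanged. $\square$

### C. Proof of Theorem 2

We hide a sign vector in the kernel. One policy reads it early, when reading is cheap, and later uses it to predict the losses. The learner must decide whether to read before it knows whether the vector will matter.

**Step 1: The MDP.**

Let $b=\lfloor\log_2(S/4)\rfloor$. Let $J\ge2$, and let $g$ be a multiple of 4 with $b+2\le g\le S/2-1$. The states are:

- a *hub*, which is the initial state;
- a *ring* of states $0,\dots,g-1$;
- $2^{b+1}$ *reading states* $(z,\sigma)\in\{\pm1\}^b\times\{\pm1\}$.

The actions are *home*, *enter*, two *shifts*, and $A-4$ probing actions. The transitions are as follows.

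- *Home* leads from every state to the hub, so the hub is a waiting state.
- At the hub, *enter* leads to ring state 0 with probability $1/J$ and otherwise stays. Shifts and probing actions lead to a fixed reading state.
- On the ring, every action except *home* advances one position.
- At a reading state, *enter* leads to the hub. A shift deletes the first of the $b+1$ signs and appends a chosen sign.
- At a reading state $(z,\sigma)$, probing action $a$ leads to $(z',\sigma')$ with probability $2^{-b-1}(1+\gamma\, w_{z,a,z'}\,\sigma')$. We call this move a *probe* with index $(z,a,z')$.

Here $w\in\{\pm1\}^m$ is uniformly random, and $m=4^b(A-4)$ satisfies $S^2A/320\le m\le S^2A$.

By going home, waiting, and then entering or shifting, we can reach any state in exactly $g+1$ steps with probability at least $1/J$. Hence $H(P)\le(g+1)J$. The diameter is at most $g+J+1$.

Put $h=g(J-1)/4$. For the first claim, take the smallest admissible $g$ and $J=\lfloor H/(g+1)\rfloor$, so that $cH\le h\le H$. For the second, take $g=J=4\lfloor D/12\rfloor$, so that $cD^2\le h\le D^2$. It suffices to prove the two lower bounds $c\sqrt{mhT}$ and $c\sqrt{hT\log N}$.

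**Step 2: The losses.**

Set
$$R=\lfloor T/8\rfloor,\qquad n=\Big\lfloor\frac{T}{2mh}\Big\rfloor,\qquad T_2=mnh,\qquad\Delta=\frac1{16\sqrt n},$$
$$\Gamma=\frac{\Delta T_2}{4},\qquad\gamma^2=\frac{4m}{R},\qquad\kappa=\frac{\Gamma}{32R}.$$
The assumption on $T$ makes $n$ larger than any prescribed constant, and $\gamma,\kappa\le1$. Also,
$$\Gamma=\frac{mh\sqrt n}{64}\ge c\sqrt{mhT},\qquad \Gamma\le\frac{R}{8\sqrt n}. \tag{9}$$

Phase 1 consists of the first $2R+1$ steps. In this phase a probe costs $\kappa$, and everything else is free. In the *quiet scenario*, all later losses are zero.

In the *active scenario*, Phase 2 lasts $T_2$ steps and is followed by zero losses. It has $m$ segments, one for each coordinate of $w$. Each segment has $n$ blocks of length $h$. For block $j$ of segment $i$, draw a sign $\xi_j$ with mean $\Delta w_i$, independently given $w$.

At time $t$, *lane* $+1$ is the ring state $t \bmod g$, and *lane* $-1$ is the ring state $(t+g/2)\bmod g$. Advancing along the ring preserves the lane. During block $j$, lane $\lambda$ costs $(1-\lambda\xi_j)/4$, and every other state costs 1.

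**Step 3: The two policies.**

Policy $\pi_0$ always plays *home*. Its loss in the quiet scenario is zero.

Policy $\pi_1$ moves to a reading state and makes $2R$ probes with uniformly random actions. Given $w$, the even-numbered probes yield $R$ i.i.d. pairs of an index and a sign $\sigma'$, with uniform indices. Let $\widehat w_i$ be the sign of the sum of $\sigma'$ over those with index $i$, with ties broken arbitrarily. This sum has mean $R\gamma w_i/m$ and variance at most $R/m$. By Chebyshev's inequality, $\Pr(\widehat w_i\ne w_i)\le m/(R\gamma^2)=1/4$.

In segment $i$, policy $\pi_1$ goes home and tries once every $g$ steps to enter lane $\widehat w_i$. It then stays in that lane. Entering takes at most $1+gJ\le9h$ steps in expectation. In the active scenario, therefore,
$$\mathbb E\,\Lambda(\pi_1)\le\frac{\Gamma}{16}+\frac{T_2}4-\frac\Gamma2+9mh. \tag{10}$$

**Step 4: The learner's loss in the active scenario.**

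Let $X$ be the learner's number of probes in Phase 1. Its law is the same in both scenarios. Let $O$ be the number of Phase 2 steps spent outside the lanes.

Let $\lambda_j\in\{-1,0,1\}$ be the lane occupied at the first step of block $j$, with 0 meaning neither. It is determined before $\xi_j$ is revealed. Checking the three cases shows that the loss at each step of block $j$ is at least
$$\frac{1-\lambda_j\xi_j}4+\frac12\mathbf 1\{\text{outside the lanes}\}-\frac12\mathbf 1\{\text{in a lane other than }\lambda_j\}.$$

A lane can be joined only by playing *enter* at the hub at a time $t$ with $t+1\equiv0 \pmod{g/2}$. Call such a move in Phase 2 an *attempt*. Each successful attempt accounts for at most $h$ steps in a lane other than $\lambda_j$. The expected number of failed attempts is $J-1$ times the expected number of successful ones.

Each failure is followed by $g/2$ steps outside the lanes. These intervals are disjoint, and at most one extends beyond Phase 2. So there are at most $2O/g+1$ failures. The last term of the display thus sums, in expectation, to at most $\mathbb EO/4+g/8$ in absolute value. Since $g/8\le h$,
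$$\mathbb E[\text{learner's loss}]\ge\frac{T_2}4-\frac h4\sum_j\mathbb E[\lambda_j\xi_j]+\frac{\mathbb EO}4-h. \tag{11}$$

Let $\mathcal T$ be the learner's transcript up to the end of Phase 2. Compare its law with the law obtained when $\gamma=\Delta=0$. A sign with mean $x$ has divergence at most $x^2$ from a fair sign. The chain rule gives
$$I(w;\mathcal T)\le\gamma^2\,\mathbb E[X+O]+\Delta^2mn. \tag{12}$$

For block $j$ in segment $i$, Pinsker's inequality gives
$$\mathbb E[\lambda_j\xi_j]=\Delta\,\mathbb E[\lambda_jw_i]\le\Delta\sqrt{2I(w_i;\mathcal T)}.$$
The $w_i$ are independent, so $\sum_iI(w_i;\mathcal T)\le I(w;\mathcal T)$. By Cauchy–Schwarz and (12),
$$\frac h4\sum_j\mathbb E[\lambda_j\xi_j]\le\Gamma\left(\sqrt{\frac{8\,\mathbb EX}R}+\sqrt{\frac{8\,\mathbb EO}R}+\frac1{\sqrt{128}}\right). \tag{13}$$
By the arithmetic–geometric mean inequality and (9),
$$\Gamma\sqrt{\frac{8\,\mathbb EO}{R}}\le\frac{\mathbb EO}4+\frac{8\Gamma^2}R\le\frac{\mathbb EO}4+\frac\Gamma{\sqrt n}. \tag{14}$$

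**Step 5: Completing the proof.**

Suppose that $\mathbb EX\ge R/1024$. Then the average regret against $\pi_0$ in the quiet scenario is at least $\kappa R/1024=2^{-15}\Gamma$.

Otherwise, (10), (11), (13) and (14) show that the average regret in the active scenario is at least
$$\Gamma\left(\frac12-\frac1{16}-\frac2{\sqrt{128}}-\frac1{\sqrt n}\right)-10mh\ \ge\ \Gamma\left(\frac14-\frac{641}{\sqrt n}\right)\ \ge\ \frac\Gamma8 .$$
In either case, some fixed instance has regret at least $c\sqrt{mhT}$, with only two policies.

For the $\log N$ term, set $\gamma=\kappa=0$ and use the active scenario with $m=\lfloor\log_2N\rfloor$ segments. Let $\Pi$ contain one lane-following policy for each sign vector. The policy for the true vector $w$ satisfies (10). The bound (11) is unchanged, and only the last term of (13) remains. The average regret is again at least $\Gamma/8$, which is now at least $c\sqrt{hT\log N}$. Taking the larger of the two bounds proves the theorem. $\square$

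### D. Proof of Theorem 3

Use the same MDP with the smallest admissible $g$ and $J=2$, so that $H(P)\le C\log S$. Keep $R$, Phase 1 and $\pi_0$, but set
$$\gamma^2=\frac{8m\log m}R,\qquad\rho=\Big\lfloor\frac m{20\gamma^2}\Big\rfloor,\qquad\kappa=\frac\rho{48R}.$$
The assumption on $T$ gives $\gamma\le1$ and $cT/\log m\le\rho\le T/2$. By Bernstein's inequality,
$$\Pr(\widehat w_i\ne w_i)\le e^{-R\gamma^2/(4m)}=m^{-2}.$$
Hence $\widehat w=w$ with probability at least $1-1/m$.

Let $F$ be a random table that assigns to each vector in $\{\pm1\}^m$ an independent uniform sequence of $T$ shift actions. After Phase 1, policy $\pi_1$ plays $F(\widehat w)_t$ at time $t$. One evaluation of $\pi_1$ consults at most one row of $F$.

The quiet scenario is as before. In the active scenario, the losses after Phase 1 are $\ell_t(s,a)=\mathbf 1\{a\ne F(w)_t\}$. For large $m$,
$$\mathbb E\,\Lambda(\pi_1)\le2\kappa R+T/m\le\rho/12.$$

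Suppose that the learner makes at most $2^{m/2}$ evaluations. If $\mathbb EX\ge\rho$, its average regret in the quiet scenario is at least $\kappa\rho\ge cT/\log^2m$. Assume therefore that $\mathbb EX<\rho$.

Consider a *decoupled* experiment, in which the losses use an independent uniform sequence $F'$ in place of $F(w)$. Stop it $\rho$ steps after Phase 1. The learner's expected loss over these $\rho$ steps is at least $\rho/2$.

In this experiment only probes carry information about $w$. As in (12), the transcript satisfies $I(w;\mathcal T)\le2\gamma^2\rho\le m/10$. The consulted rows form a list of size at most $2^{m/2}$. By Fano's inequality for lists, row $w$ is consulted with probability at most
$$\frac{I(w;\mathcal T)+\log2}{(m/2)\log2}\le\frac13 .$$

Overwriting row $w$ of the table by $F'$ turns the decoupled experiment into the active scenario. The two runs coincide unless that row is consulted. The learner's expected loss in the active scenario is thus at least $\rho/2-\rho/3$, and its average regret is at least $\rho/12$.

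In both cases, fixing a suitable $w$ and $F$ proves the theorem. $\square$
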